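# A SHORT PROOF OF THE CORREA–LÓPEZ–PÉREZ-AROS GLOBAL OPTIMALITY CONDITIONS IN DC SEMI-INFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correa, López, and Pérez-Aros obtained necessary conditions for global optimality in semi-infinite programs on $\mathbb R^n$ whose data become convex after adding one common convex function. They assume that these functions and the supremum of the constraints are finite, that the constraints are upper semicontinuous in the index, and that all sets of nearly active indices are compact. At a feasible point, the conditions are sufficient if the multiplier of the objective can always be taken positive. We give a short proof of this theorem, and of the underlying formula for the $\varepsilon$-subdifferential of a supremum, under the original hypotheses. The affine minorants of the convexified data, rescaled into the unit ball, form a compact set once the constant $-1$ is added. The multipliers are found by projecting the origin onto the convex hull of this set.

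**Key words.** DC functions, semi-infinite programming, supremum function, theorem of the alternative

**AMS subject classifications.** 90C34, 90C26, 90C46

## 1. Introduction.

Hiriart-Urruty [8] characterized the global minima of a difference $g-h$ of finite convex functions by the inclusions $\partial_\varepsilon h(\bar x)\subseteq\partial_\varepsilon g(\bar x)$, $\varepsilon\ge0$. In a problem with infinitely many constraints, the relevant function $g$ is a supremum, and $\partial_\varepsilon g(\bar x)$ must still be expressed through the data. General formulae for suprema involve closures and intersections over an auxiliary parameter (see, e.g., [12], and [2] for recent work on the exact subdifferential).

Correa, López, and Pérez-Aros removed these limiting operations for finite-valued suprema on $\mathbb R^n$, assuming compact sets of nearly active indices and upper semicontinuity in the index [5, Theorem 4.4]. From this formula they derived their main result, the global optimality conditions for DC semi-infinite programs [5, Theorem 5.2]. Their proof starts from the asymptotic formula of [12, Theorem 5.1]. It then passes to the limit simultaneously in multipliers, tolerances, subgradients, and indices, and finally applies the DC subdifferential formula of [11].

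Here we obtain both theorems from one lemma on affine functions, which is proved in full. We quote only two results of convex analysis: finite convex functions have subgradients, and compact sets in finite dimensions have compact convex hulls. We use no conjugates, subdifferential calculus, minimax theorem, or limits of multipliers.

The ingredients are classical. Linearizing convex semi-infinite constraints is the approach of, e.g., López and Vercher [10]. Rescaling a linear system to make its coefficient set compact goes back to Charnes, Cooper, and Kortanek [3] (see also [13, Theorem 17.3] and the cosmic closure in [14, Chapter 3]). The projection step is the usual proof of Gordan's alternative for compact sets (see, e.g., [4, Chapter 1]). Our contribution is to combine them into a direct proof of the theorems of [5]. This works because, for a finite supremum, the rescaling creates only one new limit point, and that point can be discarded at the end.

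Section 2 fixes the notation. Section 3 contains the lemma, the construction of multipliers, and the supremum formula. The optimality conditions are proved in section 4, and section 5 compares the argument with other routes.

## 2. Notation.

For a set $T$, let $\mathbb R_+^{(T)}$ consist of the functions $\lambda:T\to[0,+\infty)$ with finite support $\operatorname{supp}\lambda$, and let $\Delta(T)$ consist of those with $\sum_t\lambda_t=1$. Sums weighted by $\lambda$ run over $\operatorname{supp}\lambda$. Inequalities between functions are meant pointwise on $\mathbb R^n$.

We write $\mathcal A$ for the $(n+1)$-dimensional space of affine functions on $\mathbb R^n$, with inner product

$$(a\,|\,b):=a(0)b(0)+\langle\nabla a,\nabla b\rangle$$

and associated norm $\|\cdot\|$. An affine function that is bounded above is constant. Hence, for $a,b\in\mathcal A$,

$$a\le b\quad\Longrightarrow\quad\nabla a=\nabla b. \tag{2.1}$$

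For $f:\mathbb R^n\to\mathbb R$ and $\varepsilon\ge0$, the *$\varepsilon$-subdifferential* of $f$ at $\bar x$ is defined by

$$u\in\partial_\varepsilon f(\bar x)\quad\Longleftrightarrow\quad f(\bar x)-\varepsilon+\langle u,\cdot-\bar x\rangle\le f. \tag{2.2}$$

The two results that we quote are the following.

- **(F1)** If $f:\mathbb R^n\to\mathbb R$ is convex and $x\in\mathbb R^n$, there is $b\in\mathcal A$ with $b\le f$ and $b(x)=f(x)$ [13, Theorem 23.4].
- **(F2)** If $K$ is a compact subset of a finite-dimensional space, its convex hull $\operatorname{conv}K$ is compact [13, Theorem 17.2].

## 3. Affine minorants and the supremum formula.

We begin with a theorem of the alternative in which no index set appears.

**Lemma 3.1.** *Let $M\subseteq\mathcal A$ be closed, with $\sup_{b\in M}b(x)<+\infty$ for all $x\in\mathbb R^n$. Let $\ell\in\mathcal A$, and suppose that for every $x$ some $b\in M$ satisfies $\ell(x)\le b(x)$. Then $\ell\le c$ for some $c\in\operatorname{conv}M$.*

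*Proof.* Replacing $M$ by $M-\ell$, we may assume that $\ell=0$. Consider the bounded set

$$K:=\left\{\frac{b}{1+\|b\|}:\ b\in M\right\}\cup\{-1\}.$$

*Claim 1. $K$ is compact.* Let $a_k=b_k/(1+\|b_k\|)\to a$ with $b_k\in M$, and note that $a_k=(1-\|a_k\|)\,b_k$. If $\|a\|<1$, then $b_k$ converges. Its limit lies in $M$, so $a\in K$. If $\|a\|=1$, then for every $x$,

$$a_k(x)\le(1-\|a_k\|)\sup_{b\in M}b(x)\longrightarrow0.$$

Thus $a\le0$, so $a$ is a nonpositive constant of norm one. That is, $a=-1\in K$.

*Claim 2. $0\in\operatorname{conv}K$.* By (F2), $\operatorname{conv}K$ has a point $p$ of least norm. Minimality along the segment from $p$ to $a$ gives $(p\,|\,a)\ge\|p\|^2$ for all $a\in K$. Suppose that $p\ne0$. Taking $a=-1$ yields $p(0)<0$. At the point $x:=\nabla p/p(0)$ we then have

$$a(x)=\frac{(p\,|\,a)}{p(0)}<0\qquad\forall a\in K.$$

So $b(x)<0$ for all $b\in M$, contrary to the hypothesis.

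Now write $0$ as a convex combination of points of $K$, and move the term containing $-1$ to the other side. This gives $\sum_{i=1}^m\mu_ib_i\ge0$ with $b_i\in M$ and $\mu_i>0$, where $m\ge1$ because $0\ne-1$. Dividing by $\sum_i\mu_i$ finishes the proof. ∎

Next we apply the lemma to a family of convex functions, under the hypotheses of [5, Theorem 4.4].

*Assumption 3.2 (at $\bar x$).* The functions $g_t:\mathbb R^n\to\mathbb R$, indexed by a topological space $T$, are convex, and $g:=\sup_{t\in T}g_t$ is finite on $\mathbb R^n$. For every $\gamma>0$:

- the set $T^g_\gamma(\bar x):=\{t\in T:\ g_t(\bar x)\ge g(\bar x)-\gamma\}$ is compact;
- for each $z\in\mathbb R^n$, the function $t\mapsto g_t(z)$ is upper semicontinuous on $T^g_\gamma(\bar x)$.

**Proposition 3.3.** *Let Assumption 3.2 hold, and let $\ell\in\mathcal A$. If*

$$\text{for every }x\in\mathbb R^n\text{ there is }t\in T\text{ with }\ell(x)\le g_t(x), \tag{3.1}$$

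*then there are $\lambda\in\Delta(T)$ and $\eta\in\mathbb R_+^{(T)}$ such that*

$$\nabla\ell\in\sum_t\lambda_t\,\partial_{\eta_t}g_t(\bar x)\qquad\text{and}\qquad\ell(\bar x)\le\sum_t\lambda_t\big(g_t(\bar x)-\eta_t\big). \tag{3.2}$$

*Conversely, (3.2) implies $\ell\le\sum_t\lambda_tg_t$.*

*Proof.* We first check that

$$M:=\{b\in\mathcal A:\ b\le g_t\text{ for some }t\in T\}$$

is closed. Let $b_k\to b$ with $b_k\le g_{t_k}$. The numbers $g_{t_k}(\bar x)\ge b_k(\bar x)$ are bounded below, so the sequence $(t_k)$ lies in one compact set $T^g_\gamma(\bar x)$ and has a cluster point $t$ there. For $z\in\mathbb R^n$ and $r<b(z)$, the relatively closed set $\{s\in T^g_\gamma(\bar x):g_s(z)\ge r\}$ contains $t_k$ for all large $k$, so it contains $t$. Hence $b\le g_t$, and $b\in M$.

Every element of $M$ lies below $g$. By (3.1) and (F1), for every $x$ some $b\in M$ satisfies $\ell(x)\le b(x)$. Lemma 3.1 therefore gives

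$$\ell\le\sum_t\lambda_tb_t,\qquad\lambda\in\Delta(T),\quad b_t\in\mathcal A,\quad b_t\le g_t, \tag{3.3}$$

where minorants of the same $g_t$ have been merged into their weighted average. Put $\eta_t:=g_t(\bar x)-b_t(\bar x)\ge0$ on $\operatorname{supp}\lambda$, and $\eta_t:=0$ elsewhere. By (2.2), $\nabla b_t\in\partial_{\eta_t}g_t(\bar x)$ for $t\in\operatorname{supp}\lambda$. Comparing the gradients in (3.3) by means of (2.1), and then the values at $\bar x$, we obtain (3.2).

Conversely, if (3.2) holds and $\nabla\ell=\sum_t\lambda_tu_t$ with $u_t\in\partial_{\eta_t}g_t(\bar x)$, then

$$\ell\le\sum_t\lambda_t\big(g_t(\bar x)-\eta_t+\langle u_t,\cdot-\bar x\rangle\big)\le\sum_t\lambda_tg_t. \qquad ∎$$

Section 4 needs nothing beyond this proposition. We first record the supremum formula, which is stated in [5] for $\varepsilon>0$.

**Theorem 3.4** ([5, Theorem 4.4]). *Under Assumption 3.2, for every $\varepsilon\ge0$,*

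$$\partial_\varepsilon g(\bar x)=\bigcup\left[\sum_t\lambda_t\,\partial_{\eta_t}g_t(\bar x):\ \begin{array}{l}\lambda\in\Delta(T),\ \eta\in\mathbb R_+^{(T)},\\ \sum_t\lambda_t\big(g(\bar x)-g_t(\bar x)+\eta_t\big)\le\varepsilon\end{array}\right].$$

*Proof.* Given $u\in\mathbb R^n$, put $\ell:=g(\bar x)-\varepsilon+\langle u,\cdot-\bar x\rangle$. Then $u$ belongs to the left-hand side exactly when $\ell\le g$, and to the right-hand side exactly when (3.2) holds for some $(\lambda,\eta)$. By Proposition 3.3, these statements are equivalent provided that the supremum defining $g(x)$ is attained for every $x$.

To see that it is, note that if $g_t(x)\ge g(x)-1$, then by convexity

$$g_t(\bar x)\ge2g_t(x)-g_t(2x-\bar x)\ge2g(x)-2-g(2x-\bar x).$$

All such indices thus lie in one compact set $T^g_\gamma(\bar x)$. The upper semicontinuous function $t\mapsto g_t(x)$ has a maximum on this set, and that maximum is $g(x)$. ∎

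## 4. Semi-infinite programming.

Let $T$ be a topological space, and consider the problem

$$\min\ \psi(x)\qquad\text{s.t.}\quad\varphi_t(x)\le0\quad\forall t\in T. \tag{4.1}$$

The hypotheses of [5, Theorem 5.2] are as follows.

*Assumption 4.1 (at $\bar x$).* The functions $\psi,\varphi_t,h:\mathbb R^n\to\mathbb R$ are such that $h$, $\psi+h$, and all $\varphi_t+h$ are convex. Moreover:

- $t\mapsto\varphi_t(z)$ is upper semicontinuous for each $z\in\mathbb R^n$;
- $\varphi:=\sup_{t\in T}\varphi_t$ is finite on $\mathbb R^n$;
- $T_\gamma(\bar x):=\{t\in T:\ \varphi_t(\bar x)\ge\varphi(\bar x)-\gamma\}$ is compact for every $\gamma\ge0$.

**Theorem 4.2** ([5, Theorem 5.2]). *Let Assumption 4.1 hold at a feasible point $\bar x$ of (4.1). If $\bar x$ is a global minimum, then for every $\varepsilon\ge0$ and $u\in\partial_\varepsilon h(\bar x)$ there are $\lambda,\eta\in\mathbb R_+^{(T)}$ and $\hat\lambda,\hat\eta\ge0$, with $\hat\lambda+\sum_{t\in T}\lambda_t=1$, such that*

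$$u\in\hat\lambda\,\partial_{\hat\eta}(\psi+h)(\bar x)+\sum_{t\in T}\lambda_t\,\partial_{\eta_t}(\varphi_t+h)(\bar x), \tag{4.2}$$

$$\hat\lambda\hat\eta+\sum_{t\in T}\lambda_t\big(\eta_t-\varphi_t(\bar x)\big)\le\varepsilon. \tag{4.3}$$

*Conversely, if for every such pair $(\varepsilon,u)$ these conditions can be met with $\hat\lambda>0$, then $\bar x$ is a global minimum.*

*Proof.* As in [5], add an isolated point $\hat t$ to $T$ and set

$$g_{\hat t}:=\psi-\psi(\bar x)+h,\qquad g_t:=\varphi_t+h\quad(t\in T).$$

This family satisfies Assumption 3.2. Indeed, its supremum $g$ is finite, upper semicontinuity is inherited, and $g(\bar x)=h(\bar x)$ by feasibility. Hence $T^g_\gamma(\bar x)$ consists of $\hat t$ and the closed subset $\{t\in T:\varphi_t(\bar x)\ge-\gamma\}$ of $T_\gamma(\bar x)$, and is compact.

By (2.2), the affine minorants of $h$ are exactly the functions

$$\ell=h(\bar x)-\varepsilon+\langle u,\cdot-\bar x\rangle,\qquad\varepsilon\ge0,\quad u\in\partial_\varepsilon h(\bar x).$$

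For such an $\ell$, conditions (4.2) and (4.3) are precisely (3.2) on the index set $T\cup\{\hat t\}$, with $\lambda_{\hat t}=\hat\lambda$ and $\eta_{\hat t}=\hat\eta$.

Suppose that $\bar x$ is a global minimum, and let $\ell\le h$ be affine. Every $x$ either violates a constraint or satisfies $\psi(x)\ge\psi(\bar x)$. In both cases $g_t(x)\ge h(x)\ge\ell(x)$ for some $t\in T\cup\{\hat t\}$. This is (3.1), so Proposition 3.3 provides the multipliers.

For the converse, let $y$ be feasible. By (F1), choose an affine $\ell\le h$ with $\ell(y)=h(y)$, and take multipliers for $\ell$ with $\hat\lambda>0$. The last assertion of Proposition 3.3 gives

$$h(y)=\ell(y)\le h(y)+\hat\lambda\big(\psi(y)-\psi(\bar x)\big)+\sum_{t\in T}\lambda_t\varphi_t(y).$$

The last sum is nonpositive, so $\psi(y)\ge\psi(\bar x)$. ∎

*Remark 4.3.* The argument for the converse is that of [5], rewritten in terms of affine minorants. The simplification concerns the necessity part.

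## 5. Concluding remarks.

The proof of Theorem 4.2 consists of Lemma 3.1, Proposition 3.3, and the substitution in section 4. Compactness and upper semicontinuity in the index serve only to make $M$ closed. Finiteness of the supremum serves only to make $-1$ the sole limit point of the rescaled set on the unit sphere.

The proof in [5] is the only earlier one under Assumption 4.1 that we know of. The present argument dispenses with its two imported formulae [5, Propositions 4.1 and 4.3] and with the three limiting claims in the proof of [5, Theorem 4.4]. In that limit, the terms whose weights tend to zero need a further argument, since the constant $r$ in [5, (4.7)] controls only the other terms. Here the issue does not arise, because we compactify before taking convex combinations. The sequel [6] treats abstract constraints in locally convex spaces. Its Theorem 3.1 also rests on the DC formula and an asymptotic supremum formula, together with a rule for the maximum of two functions.

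Two other routes can be assembled from classical results. The first uses biconjugation to write $\operatorname{epi}g^*=\operatorname{cl}\operatorname{conv}\bigcup_t\operatorname{epi}g_t^*$. It then removes the closure by the theorem on convex hulls of lower semicontinuous functions with superlinear growth [9, Chapter X], [14, Corollary 3.47]. Lemma 3.1 can be deduced in this way, so we claim no novelty for its statement. That route still requires the closedness of $M$, and the two claims in Lemma 3.1 replace both of its theorems.

The second route reduces the problem to finitely many functions by a Helly-type theorem, as in [1], after dealing with the noncompactness of $T$. It then needs the convex theorem of the alternative [7] to find $\lambda$, and the sum rule for $\varepsilon$-subdifferentials to find $\eta$ and the subgradients. In our proof, the indices, weights, tolerances, and subgradients are all read from the single relation $0\in\operatorname{conv}K$.
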